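# Quantified Belief Updates on Finite KD45 Models: Privatized Frames Form a Maximal Decidable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dynamic Epistemic Logic, the frame of an action model determines who notices a communication, and the preconditions determine what is said. Update synthesis for a given frame thus quantifies over preconditions. For public announcements, such quantification is known to yield an undecidable logic. We show that *privatization*, a frame condition introduced by Schlögl, Kuznets, and Cignarale to prevent information leakage, restores decidability. We work over finite KD45 models with at least two agents, and each quantifier ranges over those doxastic preconditions on one finite frame that keep all beliefs consistent. There are two main results. (I) The logic with a quantifier for every privatized frame is decidable under arbitrary nesting, although the quantifiers cannot be eliminated. For any quantifier-free goal, we can also decide whether finitely many model-independent action models on a given privatized frame achieve it whenever it is achievable on that frame. (II) Adding the quantifier of any one non-privatized frame to this logic makes it undecidable. Restricting preconditions to propositional formulas also gives an undecidable logic, already for one privatized frame.

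**Keywords:** Dynamic epistemic logic, Update synthesis, Privatization, Decidability

## 1 Introduction

*Dynamic epistemic logic* (DEL) [8] describes communication by *action models*. An action model consists of a frame of events, which records how the agents perceive the communication, and of a precondition for each event. The *synthesis* task is to find an action model that makes a goal formula true. Questions about synthesis are naturally expressed with quantifiers over updates: can the goal be reached, does an agent believe that it can, and can it be reached so that no later message undoes it?

Schlögl, Kuznets, and Cignarale [15] proposed to synthesize updates on *privatized* frames. There, each affected perspective, such as "what $a$ believes that $b$ believes," has its own cluster of events, and all other perspectives lead to a sink where nothing happens. Their method handles nested conjunctions of positive beliefs. They leave negated and disjunctive beliefs open.

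Two obstacles arise for arbitrary goals:

- The established synthesis methods [14, 11, 9] eliminate the quantifier over updates, and to do so they choose the frame freely. If the frame is prescribed, elimination fails, even on a privatized frame (Example 1).
- The best-known quantifier for a prescribed frame, that of arbitrary public announcement logic [2], gives an undecidable logic [10].

We show that privatization overcomes the second obstacle despite the first. For each finite frame $F$ we introduce a formula $\langle F\rangle\varphi$, which says that some choice of preconditions on $F$ keeps all beliefs consistent and makes $\varphi$ true. Over finite KD45 models with at least two agents, we prove the following.

1. The logic with the quantifiers of all privatized frames is decidable (Theorem 14).
2. On a privatized frame, synthesis for any fixed goal of this logic takes polynomial time (Theorem 15). For quantifier-free goals, it is decidable whether finitely many model-independent action models suffice (Theorem 16).
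3. The logic remains decidable after adding a frame $F$ if and only if $F$ is privatized (Theorem 21).
4. With propositional preconditions, as used in [15], one privatized frame already gives an undecidable logic (Theorem 22).

The reason for decidability is that a privatized update can discard all but boundedly many possibilities in one perspective without disturbing the perspectives beside it. Every failure of privatization lets a formula compare a perspective with an intact copy of it, and this suffices to describe a grid.

Our updates leave unchanged all perspectives that lead to the sink. We make no further claim of minimal change.

*Related work.* Frames with open preconditions go back to the action signatures of Baltag and Moss [3]. Quantified updates are surveyed in [6]. Group and coalition announcement logics are undecidable [1], and quantification over propositional public announcements is studied in [7]. The decidable logics of [14, 11, 9] are only as expressive as their base languages, unlike ours. We borrow the fresh-atom argument of Example 1 from [2], the use of a quantifier to test equivalence in a tiling reduction from [10], and the representation of beliefs by nested sets from [12].

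*Paper organization.* Section 2 gives a motivating example and the definitions. Section 3 proves decidability and derives the synthesis procedures. Section 4 contains the undecidability results, and Section 5 concludes.

## 2 Formal Preliminaries and Motivation

Fix agents $\mathcal A=\{1,\dots,n\}$ with $n\ge2$ and a countably infinite set of atoms. The doxastic language $\mathcal L$ is
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid B_i\varphi,$$
with $\widehat B_i:=\neg B_i\neg$. An *agent sequence* is a word over $\mathcal A$ in which no agent occurs twice in a row. For $\sigma=i_1\dots i_l$ we write $B_\sigma$ for $B_{i_1}\cdots B_{i_l}$, and similarly $\widehat B_\sigma$. Deleting the last letter of $\sigma$ gives $\sigma^-$.

**Example 1 (Planting a doubt).** Alice believes that Bob is undecided about $q$. We want to make her unsure whether he has ruled out $q$:
$$\psi=\widehat B_aB_b\neg q\wedge\widehat B_a\widehat B_bq .$$
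We may choose one message to Alice and one message that she believes Bob to have received. The second message is the same formula in every scenario she considers.

If she attributes the same beliefs to Bob in all scenarios, the message has the same effect in all of them, and $\psi$ is unreachable. Otherwise, some formula $B_b\chi$ holds in one scenario and fails in another. Then the message $B_b\chi\to\neg q$ achieves $\psi$, even if $\chi$ is unrelated to $q$.

No formula of $\mathcal L$ expresses this achievability condition. Any formula omits some atom, and the two scenarios may differ only in Bob's beliefs about that atom.

**Definition 2 (Model).** A *model* $\mathcal M=\langle S,R,V\rangle$ is a finite Kripke model whose relations $R_i$ are serial, transitive, and euclidean (KD45). We write $V(w)$ for the set of atoms true at $w$. The sets $R_i(w)$ are the *$i$-cells*.

Any two $i$-cells are equal or disjoint, and $R_i(u)=D$ for every member $u$ of an $i$-cell $D$. Truth and bisimilarity are standard [4]. In a finite model, the sets definable in $\mathcal L$ are exactly those closed under bisimilarity.

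**Definition 3 (Action frame, pointed update).** An *action frame* is a finite KD45 frame $F=\langle E,Q\rangle$ with two distinguished events. The *actual event* $0$ has no incoming arrows, and the *sink* $-1$ has $Q_i(-1)=\{-1\}$ for all $i$. An *action model on $F$* is a map $\mathsf{pre}\colon E\to\mathcal L$ with $\mathsf{pre}(0)=\mathsf{pre}(-1)=\top$.

Consider the pairs $(u,e)$ with $\mathcal M,u\vDash\mathsf{pre}(e)$, with componentwise relations and the valuation of $u$. The *pointed update* [15] of $(\mathcal M,w)$ is the part reachable from the point $(w,0)$. It is *consistent* if all its relations are serial, in which case it is again a model.

**Definition 4 (Privatized frame).** For a nonempty agent sequence $\sigma$, the *cluster* $C^\sigma$ consists of the events reached from $0$ along $\sigma$. Let $T_F$ be the set of $\sigma$ with $C^\sigma\ne\{-1\}$. The frame $F$ is *privatized* if
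$$C^\sigma\cap C^{\sigma'}=\varnothing\qquad\text{for all }\sigma\in T_F\text{ and }\sigma'\ne\sigma.$$
Then $T_F$ is finite and closed under nonempty prefixes. The *depth* of $F$ is the greatest length of a member of $T_F$, or $0$ if there is none.

This is the condition of [15] for the modal syntactic tree $T_F$, with the sink everywhere outside the tree, as in all action models synthesized there. Clusters may contain several events and cells.

The *chain frame* $F_\sigma$ is the privatized frame with a one-event cluster for each nonempty prefix of $\sigma$ and the sink elsewhere. Example 1 uses $F_{ab}$.

**Definition 5 (Frame quantifiers).** For a class $\mathbb F$ of action frames, $\mathcal L(\mathbb F)$ extends $\mathcal L$ by the operators $\langle F\rangle$ for $F\in\mathbb F$. We put $\mathcal M,w\vDash\langle F\rangle\varphi$ iff some action model on $F$ gives a consistent pointed update of $(\mathcal M,w)$ that satisfies $\varphi$.

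The dual operator is $[F]$. We abbreviate $\langle F_\sigma\rangle$ and $[F_\sigma]$ to $\langle\sigma\rangle$ and $[\sigma]$. The class of privatized frames is $\mathsf{Priv}$. Satisfiability and validity always refer to the models of Definition 2.

We next describe privatized updates without mentioning formulas.

**Definition 6 (States and alternatives).** The *$i$-state* $s_i(w)$ of a world $w$ is the set of bisimilarity classes of members of $R_i(w)$. An *$i$-alternative* is a tuple $x=(v,(x_j)_{j\ne i})$ of a valuation and a $j$-state for each $j\neq i$. The $i$-alternative of a world $u$ is $(V(u),(s_j(u))_{j\ne i})$.

**Lemma 7.** *Two $i$-cells give the same state iff their members have the same set of $i$-alternatives. Every nonempty finite set of $i$-alternatives arises from an $i$-cell.*

*Proof.* Two worlds are bisimilar iff they have the same valuation and the same states. This gives the direction from left to right. Conversely, let two cells have the same alternatives. Add to bisimilarity all pairs of worlds from the two cells that have equal alternatives. The result is a bisimulation.

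For existence, take a disjoint union of models realizing the components $x_j$. Add a new $i$-cell with one world for each alternative, and let its $j$-successors be a cell realizing $x_j$. ∎

From now on, we identify $i$-states with nonempty finite sets of $i$-alternatives. The *trivial* states are those of the one-world model with empty valuation.

**Definition 8 (Selection).** Let $F$ be privatized. A *selection* specifies a nonempty set $\mathrm{sel}(c,\alpha)\subseteq c\times\alpha$ whenever $\sigma\in T_F$ ends in $i$, $\alpha\subseteq C^\sigma$ is an $i$-cell of $F$, and $c$ is an $i$-state. Starting from the leaves of $T_F$, define
$$
\begin{aligned}
c\cdot\{-1\}&:=c,\\
(v,(x_j)_{j\ne i})\cdot e&:=(v,(x_j\cdot Q_j(e))_{j\ne i}),\\
c\cdot\alpha&:=\{x\cdot e\mid(x,e)\in\mathrm{sel}(c,\alpha)\}.
\end{aligned}
$$

**Lemma 9 (Updates as selections).** *Let $F$ be privatized. Up to bisimilarity, the consistent pointed updates of $(\mathcal M,w)$ on $F$ are exactly the pointed models with valuation $V(w)$ and states $s_i(w)\cdot Q_i(0)$, for some selection.*

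*Proof.* A reachable event $e\notin\{0,-1\}$ lies in just one cluster $C^\sigma$. If $\sigma$ ends in $i$, then $e$ is paired only with members of $i$-cells. The bisimilarity class of such a world is given by its $i$-state $c$ and its alternative $x\in c$.

Since $\mathcal M$ is finite, choosing $\mathsf{pre}(e)$ therefore amounts to deciding freely, for each such $c$ and $x$ in $\mathcal M$, whether $(x,e)\in\mathrm{sel}(c,Q_i(e))$. Consistency says that these sets are nonempty for the pairs $(c,\alpha)$ that are reached. The other pairs are irrelevant. The description of the new states follows by induction from the leaves of $T_F$, as $(u,-1)$ is bisimilar to $u$. ∎

## 3 Consistent Update Synthesis: Arbitrary Goal Formulas

Example 1 shows that the quantifiers detect equality of states. We therefore compare tuples of states, by their equalities and by their small substructures.

Fix a finite set $P$ of atoms. Two tuples of the same length have the same *equality pattern* if the same pairs of positions hold equal entries. A *sample* is a nonempty finite sequence $(m_l,x_l)_l$ of indices and $i$-alternatives. It is *from* a tuple $\bar c=(c_1,\dots,c_k)$ of $i$-states if $x_l\in c_{m_l}$ for all $l$. It *spans* $\bar c$ if moreover $c_m=\{x_l\mid m_l=m\}$ for all $m$.

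**Definition 10 (Equivalence of tuples).** For $h,r\ge0$ we define an equivalence $\approx_{h,r}$ between equally long tuples of $i$-states, by recursion on $h$.

- $\bar c\approx_{0,r}\bar c'$ iff the tuples have the same equality pattern.
- Two samples are *$(h,r)$-alike* iff they have the same sequence of indices, their sequences of valuations agree on $P$ and have the same equality pattern, and their tuples of $j$-components are $\approx_{h,r}$-equivalent for each $j\ne i$.
- For $k$-tuples, $\bar c\approx_{h+1,r}\bar c'$ iff they have the same equality pattern and every sample of length at most $N_{h,r}(k)$ from either tuple is $(h,r)$-alike to a sample from the other.

The length bounds are
$$N_{h,0}(k):=1,\qquad N_{h,r+1}(k):=k\bigl(k^2+N_{h,r}(k)\,t_{h,r}(k)\bigr).$$
Here $t_{h,r}(k)\ge1$ is a computable bound, nondecreasing in $k$, on the number of $(h,r)$-likeness classes of samples with length at most $N_{h,r}(k)$ and indices at most $k$.

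Such bounds exist by induction on $h$. On $k$-tuples, $\approx_{0,r}$ has at most $k^k$ classes, and $\approx_{h+1,r}$ has at most $k^k2^{t_{h,r}(k)}$. Note that $N_{h,r}(k)$ is nondecreasing in $r$ and in $k$.

**Lemma 11 (Basic properties).**

1. *If $\bar c\approx_{h,r+1}\bar c'$, then $\bar c\approx_{h,r}\bar c'$.*
2. *Let $k\le L$ and $f\colon\{1,\dots,k\}\to\{1,\dots,L\}$. If $\bar c\approx_{h,r}\bar c'$ are $L$-tuples, then $(c_{f(m)})_m\approx_{h,r}(c'_{f(m)})_m$.*
3. *If two $(h,r)$-alike samples of length at least $N_{h,r}(k)$ span the $k$-tuples $\bar c$ and $\bar c'$, then $\bar c\approx_{h+1,r}\bar c'$.*
4. *For every $k$-tuple $\bar c$ there is a set $K$ of at most $N_{h,r+1}(k)/k$ alternatives such that all $c_m\cap K$ are nonempty and $\bar c\approx_{h+1,r}(c_m\cap K)_m$.*

*Proof.* Item 1 follows by induction on $h$, since $N_{h,r}$ grows with $r$. For item 2, a sample from the reindexed tuple becomes a sample from the original one when $f$ is applied to its indices, and the length bound grows with the tuple length.

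For item 3, alike samples have the same equality pattern of alternatives, because this holds for the valuations and for each component. Hence $\bar c$ and $\bar c'$ have the same equality pattern. A sample of length at most $N_{h,r}(k)$ from either tuple is a reindexing of its spanning sample. By item 2, it is alike to the same reindexing of the other spanning sample.

For item 4, put into $K$:

- one element of each $c_m$;
- one element of the symmetric difference of each two distinct states of $\bar c$;
- the alternatives of one representative of each likeness class of samples from $\bar c$ of length at most $N_{h,r}(k)$.

Intersecting with $K$ preserves the equality pattern. It neither loses nor creates such a likeness class. ∎

The next lemma is the central step. However much an update keeps, it can be imitated on an equivalent tuple by an update that keeps very little.

**Lemma 12 (Transfer of updates).** *Let $F$ be privatized, and let $\sigma$ be an agent sequence ending in $i$ such that $|\pi|-|\sigma|<h$ for every $\pi\in T_F$ with prefix $\sigma$. Let $\alpha_1,\dots,\alpha_k\subseteq C^\sigma$ be $i$-cells, and let $\bar c\approx_{h,r+1}\bar c'$ be $k$-tuples of $i$-states. For every selection there is a second selection, whose effect we write as $*$, such that*
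$$(c_m\cdot\alpha_m)_m\approx_{h,r}(c'_m*\alpha_m)_m .$$

*Proof.* We use induction on $h$. If $\sigma\notin T_F$, all $\alpha_m$ are $\{-1\}$ and Lemma 11(1) applies. This covers $h=0$.

Let $\sigma\in T_F$ and $h=g+1$. Put $d_m:=c_m\cdot\alpha_m$, and take $K$ from Lemma 11(4), so that
$$\bar d\approx_{g+1,r}(d_m\cap K)_m.\tag{1}$$
For each $m$ and $y\in d_m\cap K$, choose $(x,e)\in\mathrm{sel}(c_m,\alpha_m)$ with $x\cdot e=y$. Let this choice depend only on $(c_m,\alpha_m,y)$. List the chosen triples as $(m_l,x_l,e_l)$, repeating entries to reach length $L:=N_{g,r+1}(k)$.

The sample $(m_l,x_l)_l$ from $\bar c$ is $(g,r+1)$-alike to a sample $(m_l,x'_l)_l$ from $\bar c'$. Define the second selection on $C^\sigma$ by
$$\mathrm{sel}'(c'_m,\alpha_m):=\{(x'_l,e_l)\mid m_l=m\},$$
and arbitrarily on other pairs. To see that this is well defined, let $(c'_m,\alpha_m)=(c'_{m'},\alpha_{m'})$. Then $c_m=c_{m'}$, so the same pairs $(x,e)$ were chosen for $m$ and $m'$. The sequences $(x_l)_l$ and $(x'_l)_l$ have the same equality pattern, so the two prescribed sets coincide.

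For each $j\ne i$, apply the induction hypothesis to $\sigma j$, the cells $Q_j(e_l)$, and the $L$-tuples of $j$-components of the two samples. This prescribes the second selection on the clusters whose sequences have prefix $\sigma j$. By privatization, these clusters are disjoint from $C^\sigma$ and from those used for other $j$. Hence the prescriptions can be combined.

The samples $(m_l,x_l\cdot e_l)_l$ and $(m_l,x'_l*e_l)_l$ are now $(g,r)$-alike. They span $(d_m\cap K)_m$ and $(c'_m*\alpha_m)_m$, respectively. Lemma 11(3) and (1) complete the proof. ∎

For $\varphi\in\mathcal L(\mathsf{Priv})$, let $\mathrm{qd}(\varphi)$ be the nesting depth of quantifiers. The *height* $\mathrm{ht}(\varphi)$ is $0$ for atoms, and Boolean connectives take the maximum. Further,
$$\mathrm{ht}(B_i\psi):=\mathrm{ht}(\psi)+1,\qquad \mathrm{ht}(\langle F\rangle\psi):=\max(\text{depth of }F,\ \mathrm{ht}(\psi)).$$

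**Lemma 13 (Invariance).** *Let $\varphi\in\mathcal L(\mathsf{Priv})$ use only atoms from $P$, and let $r\ge\mathrm{qd}(\varphi)$. Suppose that $w$ and $w'$ agree on $P$ and that for every $i$ there is $h_i\ge\mathrm{ht}(\varphi)$ with $s_i(w)\approx_{h_i,r}s_i(w')$. Then $w$ and $w'$ agree on $\varphi$.*

*Proof.* We use induction on $\varphi$. Atoms and Boolean connectives are immediate, and in the other cases it suffices by symmetry to treat one direction.

Suppose $\psi$ fails at $u\in R_i(w)$. A sample of length one gives $u'\in R_i(w')$ that agrees with $u$ on $P$ and has $s_j(u)\approx_{h_i-1,r}s_j(u')$ for $j\ne i$. Moreover, $s_i(u)=s_i(w)$ and $s_i(u')=s_i(w')$. Hence $\psi$ fails at $u'$. This settles $B_i\psi$.

Suppose $\langle F\rangle\psi$ holds at $w$. Lemma 9 gives a selection witnessing this. Apply Lemma 12 to each one-letter sequence $i$, and combine the resulting selections, which concern disjoint clusters. By Lemma 9 and the induction hypothesis for $r-1$, the combination witnesses $\langle F\rangle\psi$ at $w'$. ∎

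**Theorem 14 (Decidability).** *Satisfiability and validity for $\mathcal L(\mathsf{Priv})$ over finite KD45 models are decidable.*

*Proof.* We show by induction on $h$ that every $k$-tuple of states is $\approx_{h,r}$-equivalent to a tuple realized in a small model. Here "small" means that the numbers of worlds and of atoms true somewhere are computably bounded in $h,r,k,|P|$.

For $h=0$, use at most $k$ one-world models with distinct valuations.

For $h+1$, Lemma 11(4) lets us assume that the tuple is spanned by a sample of length $L=N_{h,r+1}(k)$. For each $j\ne i$, replace the $L$-tuple of $j$-components by an $\approx_{h,r}$-equivalent tuple from a small model. Replace the valuations by ones that agree with them on $P$, have the same equality pattern, and use at most $L$ further atoms. By Lemma 11(3), the new sample spans an equivalent tuple. The construction of Lemma 7 realizes it with at most $L$ additional worlds.

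Let $\varphi$ be true at $w$. Apply this claim to each $s_i(w)$, with $h=\mathrm{ht}(\varphi)$, $r=\mathrm{qd}(\varphi)$, and $P$ the atoms of $\varphi$, and add a point with valuation $V(w)\cap P$. By Lemma 13, $\varphi$ has a model of computably bounded size. Up to isomorphism and renaming of atoms outside $P$, there are finitely many candidates.

Truth in a given model is decidable by recursion on the formula: a quantifier ranges over the finitely many assignments of bisimulation-closed sets to events. ∎

We now turn to synthesis. An action model *achieves* $\psi$ on a pointed model if its pointed update is consistent and satisfies $\psi$.

**Theorem 15 (Synthesis for a given model).** *Fix $F\in\mathsf{Priv}$ and $\psi\in\mathcal L(\mathsf{Priv})$. Given a pointed model, one can find in polynomial time an action model on $F$ that achieves $\psi$, or report that none exists. Preconditions are returned as bisimulation-closed sets of worlds.*

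*Proof.* Bisimilarity is computable in polynomial time. For fixed $h$ and $r$, so is the $\approx_{h,r}$-class of a state, by recursively enumerating samples of bounded length. By Lemma 13, the truth of $\psi$ can then be read from a fixed finite table.

If some selection achieves $\psi$, apply Lemma 12 with $\bar c'=\bar c=(s_i(w))$ for each $i$, taking $h=\mathrm{ht}(\langle F\rangle\psi)$ and $r=\mathrm{qd}(\psi)$. The selection constructed in its proof also achieves $\psi$. It reaches boundedly many pairs $(c,\alpha)$ and selects boundedly many elements for each, with bounds independent of the model. There are polynomially many such choices, and we test them all. ∎

The action models of [15] depend only on the goal. Call a set of action models on $F$ *complete for $\psi$* if, on every pointed model satisfying $\langle F\rangle\psi$, one of its members achieves $\psi$.

**Theorem 16 (Model-independent synthesis).** *Given $F\in\mathsf{Priv}$ and $\psi\in\mathcal L$, one can decide whether a finite complete set exists and, if so, compute one of minimum cardinality.*

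*Proof.* A pointed update on $F$ is consistent iff it satisfies $B_{\sigma^-}\widehat B_i\top$ for all $\sigma=\sigma^-i\in T_F$. For an action model $U$, the reduction axioms of DEL [8] thus give a formula $\mathrm{ok}_U\in\mathcal L$, over the atoms of $U$ and $\psi$, saying that $U$ achieves $\psi$. A finite set $\mathbb U$ is complete iff
$$\langle F\rangle\psi\to\bigvee_{U\in\mathbb U}\mathrm{ok}_U$$
is valid, which is decidable by Theorem 14. It remains to reduce the candidates to a computable finite list.

Let $P$ be the atoms of $\psi$, and let $h=\mathrm{ht}(\langle F\rangle\psi)$. Define truncations by letting $c^{(0)}$ be trivial and, for $g\ge1$,
$$(v,(x_j)_j)^{(g)}:=(v\cap P,(x_j^{(g-1)})_j),\qquad c^{(g)}:=\{x^{(g)}\mid x\in c\}.$$
The truncation of a pointed model has valuation $V(w)\cap P$ and states $s_i(w)^{(h)}$. It agrees with the original on $\psi$.

Call an action model *coarse* if the precondition of each $e\in C^\sigma$, for $\sigma\in T_F$ ending in $i$, depends only on $(c^{(g)},x^{(g)})$. Here $g=h-|\sigma|+1$, and $c$ and $x$ are the $i$-state and $i$-alternative of the world. There are finitely many such pairs, each defined by a computable formula. Hence the coarse action models can be listed up to equivalence.

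For any $U$, let $U^\circ$ be the coarse action model that evaluates the preconditions of $U$ at these truncated worlds. By induction from the leaves of $T_F$, updating by $U^\circ$ and then truncating agrees with truncating and then updating by $U$, including consistency. Thus $U^\circ$ achieves $\psi$ on a pointed model iff $U$ achieves it on the truncation.

Let $\mathbb U$ be finite and complete, and let $\mathcal M,w\vDash\langle F\rangle\psi$. Repeat the truncation, but now tag each alternative $x$ of each state $c$ with its own atom $p_{c,x}$, occurring neither in $\mathbb U$ nor in $\psi$. The tags prevent all identifications on the first $h$ levels. A successful selection therefore carries over, so the tagged truncation satisfies $\langle F\rangle\psi$.

Some $U\in\mathbb U$ achieves $\psi$ there. As $\mathrm{ok}_U$ mentions no tags, $U$ also achieves $\psi$ on the untagged truncation. Hence $U^\circ$ achieves $\psi$ on $(\mathcal M,w)$. Thus $\{U^\circ\mid U\in\mathbb U\}$ is complete, and it suffices to test sets of coarse action models. ∎

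## 4 The Necessity of Privatization

A *tile system* is a finite set of tiles with horizontal and vertical compatibility relations. Gurevich and Koryakov [13] (see also [5]) proved that the systems that tile some torus $\mathbb Z_N^2$ are recursively inseparable from those that do not tile $\mathbb N^2$. To prove undecidability, it therefore suffices to compute from a tile system a formula $\theta$ such that:

- a tiling of a torus, where we may take $N$ even, yields a model of $\theta$;
- a model of $\theta$ yields a tiling of $\mathbb N^2$.

We begin by classifying the failures of privatization.

**Lemma 17 (Three defects).** *If $F$ is not privatized, then one of the following holds for some agent $a$.*

- ***Loop.*** *A non-sink event lies in $C^\sigma\cap C^{\sigma'}$, where $\sigma'=\sigma\rho$ with $\rho$ nonempty, and both sequences end in $a$.*
- ***Fork.*** *A non-sink event lies in $C^\sigma\cap C^{\sigma'}$, where both sequences end in $a$ and neither is a prefix of the other.*
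- ***Mixed cluster.*** *No non-sink event lies in two clusters, and some $C^\sigma$ with $\sigma$ ending in $a$ contains both the sink and another event.*

*Proof.* Suppose a non-sink event $e$ lies in $C^\sigma\cap C^{\sigma'}$ with $\sigma\ne\sigma'$. If the last letters agree, we have a loop or a fork. If they are $a\ne b$, then $eQ_ae$ and $eQ_be$. Hence $e\in C^{\sigma ba}$, which gives a loop. If there is no such event, privatization can fail only through a mixed cluster. ∎

For instance, a public announcement has a loop. A message to $a$ that $b$ secretly overhears has a fork, with $\sigma=a$ and $\sigma'=ba$. A mixed cluster arises when $b$ suspects a message to $a$ but also considers the sink possible for $a$.

We need two equality tests. The first works within one cluster and generalizes Example 1.

**Definition 18 (Routes).** A *route* $X=(i_1,\xi_1)\dots(i_l,\xi_l)$, with $l\geq0$, consists of an agent sequence, its *word*, and propositional *tests* $\xi_t$. An $X$-path from $w$ is a path $wR_{i_1}u_1\cdots R_{i_l}u_l$ with each $u_t\vDash\xi_t$. The formula $\Diamond_X\chi$ says that some $X$-path ends in a $\chi$-world, and $\Box_X$ is its dual.

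If the word does not end in $a$, the *targets* of $X$ are the $a$-states of the endpoints of $X$-paths. For two such routes with the same word $\pi$, put
$$\mathrm{Same}(X,Y):=\Diamond_X\top\wedge\Diamond_Y\top\wedge[\pi a]\neg\bigl(\Diamond_XB_a\neg q_0\wedge\Diamond_Y\widehat B_aq_0\bigr),$$
where $q_0$ is a fixed atom, and put $\mathrm{One}(X):=\mathrm{Same}(X,X)$. A state is *open* if it has alternatives both with and without $q_0$.

**Lemma 19 (Equality within a cluster).** *Suppose all targets of $X$ and $Y$ are open. Then $\mathrm{Same}(X,Y)$ holds iff both routes have exactly one target and it is the same.*

*Proof.* The cluster $C^{\pi a}$ of the chain frame has one cell $\alpha$. A unique common target $c$ therefore has a unique image $c\cdot\alpha$, which cannot both have and lack $q_0$.

If $X$ and $Y$ have targets $c\ne c'$, delete the $q_0$-alternatives of $c$ in this cluster and keep everything else. This refutes the last conjunct. ∎

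The second test works across clusters. For a loop or fork, let $m$ be the number of non-sink $a$-cells in $C^\sigma$ plus their number in $C^{\sigma'}$. For a mixed cluster, let $m$ be the number of non-sink $a$-cells in $C^\sigma$. We use atoms $q_0,\dots,q_m$ as *flags*, and put
$$\mathrm{flag}:=\bigvee_{s=0}^m q_s,\qquad \mu_s:=q_s\wedge B_a\bigwedge_{t\ne s}\neg q_t\quad(1\le s\le m).$$

An $a$-state is a *hub* if:

- every flag occurs in one of its alternatives;
- no alternative has two flags, and some alternative has none;
- every alternative with a flag satisfies $B_j\neg\mathrm{flag}$ for all $j\ne a$.

This is expressible in $\mathcal L$. The *states at $\sigma$* are the $a$-states of worlds reached along $\sigma$. A path is *unflagged* if no world after its start has a flag.

**Lemma 20 (Equality across clusters).** *For a loop or fork, let*
$$\mathrm{Eq}:=[F]\neg\bigwedge_{s=1}^m\bigl(\widehat B_\sigma\mu_s\vee\widehat B_{\sigma'}\mu_s\bigr).$$

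1. *If unflagged paths along $\sigma^-$ and $\sigma'^-$ end in worlds whose $a$-states are distinct hubs, then $\mathrm{Eq}$ is false.*
2. *If all states at $\sigma$ or $\sigma'$ that contain one of $q_1,\dots,q_m$ equal one hub $H$, then $\mathrm{Eq}$ is true.*

*Proof.* For item 1, call the hubs $H$ and $H'$. There are $m$ distinct pairs of the form $(H,\alpha)$ with $\alpha\subseteq C^\sigma$ or $(H',\alpha)$ with $\alpha\subseteq C^{\sigma'}$, where $\alpha$ is a non-sink $a$-cell. Number them. For pair number $s$, let the events of $\alpha$ reject the members of that hub that have a flag other than $q_s$, together with all bisimilar worlds. Reject nothing else.

A rejected world satisfies $\mathrm{flag}\wedge B_j\neg\mathrm{flag}$, so it lies in no $j$-cell for $j\ne a$. Every affected $a$-cell keeps its unflagged members. Hence the update is consistent. Both paths survive in combination with all event paths, so every pair is reached, and pair $s$ witnesses $\mu_s$.

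For item 2, a witness of $\mu_s$ lies in the product of a cell of state $H$ with an $a$-cell $\alpha\subseteq C^\sigma\cup C^{\sigma'}$. Here $\alpha$ is not the sink cell, which would retain $q_0$. The surviving flags depend only on $\alpha$, so different $s$ require different $\alpha$. The two clusters share a non-sink cell, so fewer than $m$ are available. ∎

**Theorem 21 (Maximality).** *Let $F$ be an action frame for $n\ge2$ agents. Satisfiability for $\mathcal L(\mathsf{Priv}\cup\{F\})$ over finite KD45 models is decidable iff $F$ is privatized. If $F$ is not privatized, finitely many chain frames together with $F$ suffice for undecidability.*

*Proof.* One direction is Theorem 14. For the other, fix a defect from Lemma 17. For a loop, let $b$ be the first letter of $\rho$. Otherwise, let $\rho$ be empty and choose any $b\ne a$.

**Encoding a grid.** The unflagged alternatives of a hub are its *records*. They will represent unit squares of the grid. Put $\mathrm{rec}:=\neg\mathrm{flag}$, and let $R$ be the route $(a,\mathrm{rec})$.

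Take atoms $d_o$ and $p_o$ for $o\in\mathbb Z_2^2=\{00,10,01,11\}$. A record has *orientation* $o$ if it satisfies $\mathrm{ori}_o:=\widehat B_bd_o$. For a corner $\delta\in\mathbb Z_2^2$ with $|\delta|$ nonzero coordinates, let $Z_{o,\delta}$ be the route with word $\rho^{|\delta|}b$ and all tests equal to $p_{o+\delta}$. Treating tiles as atoms, call an open $a$-state a *name* if $B_at$ holds in it for exactly one tile $t$.

Consider the following conditions on a hub.

- **(H1)** Each record $x$ has exactly one orientation $o$. From $x$, each $Z_{o,\delta}$ has exactly one target $x(\delta)$, which is a name. The tile of $x(00)$ is horizontally compatible with that of $x(10)$ and vertically compatible with that of $x(01)$.
- **(H2)** Records with the same orientation and the same corner $00$ agree in all corners.
- **(H3)** Let $x$ be a record of orientation $o$, and let $\{\eta,\bar\eta\}=\{10,01\}$. Some record $y$ of orientation $o+\eta$ has $y(00)=x(\eta)$ and $y(\bar\eta)=x(11)$.

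A hub satisfying (H1)–(H3) yields a tiling of $\mathbb N^2$. Call the pairs $(o,x(00))$ its *nodes*. By (H2) and (H3), $f_\eta(o,x(00)):=(o+\eta,x(\eta))$ defines two maps from nodes to nodes. They commute, because both compositions give $(o+11,x(11))$. Fix a node $\nu$, and place at $(k,l)$ the tile of the name in $f_{10}^kf_{01}^l(\nu)$. Compatibility follows from (H1).

By Lemma 19, (H1) is expressed by formulas of $\mathcal L$ together with the formulas $\mathrm{One}(Z_{o,\delta})$, required at records of orientation $o$. Given (H1), condition (H2) is expressed at the worlds of the hub by
$$\bigwedge_o[a]\Bigl(B_a(\mathrm{rec}\to\mathrm{ori}_o)\wedge\mathrm{One}(RZ_{o,00})\to\bigwedge_\delta\mathrm{One}(RZ_{o,\delta})\Bigr).$$
Indeed, $[a]$ ranges over all nonempty subsets of the hub and leaves their alternatives unchanged.

Let $\theta_0$ say that all paths along $\sigma^-$ are unflagged and that all states at $\sigma$ are hubs satisfying (H1) and (H2). It remains to enforce (H3), and this is where $F$ is needed.

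**The intended model.** Given a tiling of $\mathbb Z_N^2$ with $N$ even, create a name for each point. It has two alternatives, one with $q_0$ and one without. Both carry the tile and a fresh atom identifying the point.

The hub $H$ has one alternative for each flag and one record, with empty valuation, for each point $z$. The $b$-state of this record contains an alternative with valuation $\{d_o\}$, where $o=z\bmod2$. It also starts one $Z_{o,\delta}$-path for each $\delta$. This path continues through singleton states and has the name of $z+\delta$ as its target. Worlds on the path satisfy only the atom tested.

For a loop, let $G$ be the route with word $\rho^-$ and all tests $g\wedge\neg\mathrm{flag}$, where $g$ is a new atom. Each record then also starts one $G$-path, with target $H$.

The point of the model leads to $H$ through unflagged singleton states along $\sigma$, and for a fork also along $\sigma'$. All unspecified states are trivial. Taking one world for each alternative of each state gives a finite KD45 model of $\theta_0$.

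In each case below, $\theta$ is the conjunction of $\theta_0$ with the stated formulas, taken for all $o$ and $\eta$.

**Case 1: loop.** We require $\mathrm{Eq}$, that all $G$-targets of records at $\sigma$ are hubs, and that every record at $\sigma$ of orientation $o$ satisfies
$$\langle\rho\rangle\Bigl(\Box_{GR}\,\mathrm{ori}_{o+\eta}\wedge\mathrm{Same}(GRZ_{o+\eta,00},Z_{o,\eta})\wedge\mathrm{Same}(GRZ_{o+\eta,\bar\eta},Z_{o,11})\Bigr).\tag{2}$$
The first two compared routes have word $\rho b$, and the last two have word $\rho\rho b$.

In a model of $\theta$, take a hub $H$ at $\sigma$ and a record $x$ of orientation $o$. By Lemma 20(1), every $G$-target of $x$ equals $H$. The update in (2) may cut paths. It changes neither the alternatives reached along $\rho$ nor the targets being compared. Hence any record $y\in H$ at the end of a surviving $GR$-path witnesses (H3), by Lemma 19. Such a path exists because $\mathrm{Same}$ demands it.

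In the intended model, $\mathrm{Eq}$ holds by Lemma 20(2). For (2), restrict $H$ in cluster $\rho$ to the neighboring record and keep everything else.

**Case 2: fork.** Let $\mathrm{Ready}$ say that all paths along $\sigma^-$ and $\sigma'^-$ are unflagged and that all states at $\sigma$ and $\sigma'$ are hubs. Put $\mathrm{Twin}:=\mathrm{Ready}\wedge\mathrm{Eq}$. By Lemma 20, $\mathrm{Twin}$ holds iff $\mathrm{Ready}$ holds and all these hubs coincide.

We require $\mathrm{Twin}$ and
$$
\begin{aligned}
[\sigma]\Bigl(&\mathrm{Ready}\wedge B_\sigma(\mathrm{rec}\to\mathrm{ori}_o)\ \to\ \langle\sigma'\rangle\bigl(B_{\sigma'}(\mathrm{rec}\to\mathrm{ori}_{o+\eta})\ \wedge\\
&\langle\sigma b\rangle\langle\sigma'b\rangle(\mathrm{Twin}\wedge\widehat B_\sigma(\mathrm{rec}\wedge\widehat B_bp_{o+\eta}\wedge\widehat B_bp_{o+11}))\bigr)\Bigr).
\end{aligned}\tag{3}
$$
Neither of $\sigma,\sigma'$ is a prefix of the other, and both end in $a$. Hence the chain updates for $\sigma$ and $\sigma b$ leave the unique state at $\sigma'$ unchanged, and symmetrically.

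In a model of $\theta$, let $H$ be the common hub and $x$ a record of orientation $o$. Instantiate $[\sigma]$ by keeping $x$ and the alternatives with flags. Formula (3) first restricts the records at $\sigma'$ to orientation $o+\eta$. It then makes the two hubs equal by deleting alternatives from them and from their $b$-components.

Thus some record $y\in H$ of orientation $o+\eta$ shares with $x$ a $b$-alternative satisfying $p_{o+\eta}$ and one satisfying $p_{o+11}$. Since $\rho$ is empty, (H1) gives $y(00)=x(\eta)$ and $y(\bar\eta)=x(11)$.

In the intended model, the antecedent of (3) leaves all flags and some record $x$ of orientation $o$. At $\sigma'$, keep the flags and the neighbor $y$ of $x$. Then keep only the flags and $x$ at $\sigma$, and reduce the $b$-states of $x$ and $y$ to their two shared corners. The hubs become equal, as required.

**Case 3: mixed cluster.** Let $W$ be the route with word $\sigma^-$ and all tests $\top$, and let $W_v:=WR(b,p_v)$. Let $\mathrm{Intact}$ say that, from every record at $\sigma$, each of the four routes $(b,p_v)$ has a target and has only open targets. We require $\mathrm{One}(W)$ and $[F](\gamma\to\langle\sigma\rangle\chi)$, where
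$$
\begin{aligned}
\gamma&:=\mathrm{Intact}\wedge\widehat B_\sigma q_0\wedge\bigwedge_{s=1}^m\widehat B_\sigma\mu_s\wedge\widehat B_\sigma(\mathrm{rec}\wedge\mathrm{ori}_o\wedge B_a\neg q_0),\\
\chi&:=\widehat B_\sigma q_0\wedge\widehat B_\sigma(\mathrm{rec}\wedge B_a\neg q_0)\wedge\widehat B_\sigma(\mathrm{rec}\wedge\mathrm{ori}_{o+\eta})\wedge\mathrm{One}(W_{o+\eta})\wedge\mathrm{One}(W_{o+11}).
\end{aligned}
$$

In a model of $\theta$, there is a unique hub $H$ at $\sigma$. Let $x$ be a record of orientation $o$, and let $\alpha_1,\dots,\alpha_m$ be the non-sink $a$-cells of $C^\sigma$. Let the events of $\alpha_s$ keep just the $q_s$-alternatives, except that those of $\alpha_1$ also keep $x$. Give all other events the precondition $\top$. The events of the $\alpha_s$ occur in no other cluster, so the update is consistent and the kept alternatives are unchanged. It satisfies $\gamma$, and its only state at $\sigma$ containing $q_0$ is the sink copy of $H$.

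A further update on $F_\sigma$ achieves $\chi$. This update gives $H$ a single image, which must retain $q_0$. The record witnessing the second conjunct of $\chi$ is therefore $x$. The third conjunct provides a record $y\in H$ of orientation $o+\eta$, and the last two show that $y$ witnesses (H3).

In the intended model, consider any consistent update on $F$ satisfying $\gamma$. The formulas $\mu_s$ use up all $m$ non-sink copies of the hub cell. Hence the copy containing $q_0$ is the sink copy, whose state is $H$.

Take a record $x'$ of orientation $o$ in another copy, descending from $x\in H$. It has the same corners as $x$. Indeed, an open copy of a name retains both alternatives, and consistent updates do not change trivial states. To achieve $\chi$, keep only $x'$ in its copy, only the $q_0$-alternative and the neighbor of $x$ in $H$, and only the alternatives with flags in the remaining copies. These choices are independent, because the copies have different flags.

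In all three cases, a torus tiling gives a model of $\theta$, and a model of $\theta$ gives a tiling of $\mathbb N^2$. The chain frames used depend only on $F$. ∎

Lemma 12 also uses the power of doxastic preconditions to delete alternatives individually. Propositional preconditions cannot separate alternatives with the same valuation, and this restriction destroys decidability.

Let $[ab]^0$ quantify over the consistent updates on $F_{ab}$ with propositional preconditions. These come from exactly the action models that [15] synthesizes for the goals $B_a(\xi\wedge B_b\xi')$ with $\xi,\xi'$ propositional.

**Theorem 22 (Propositional preconditions).** *Satisfiability for $\mathcal L$ extended by $[ab]^0$ is undecidable over finite KD45 models.*

*Proof.* Take four atoms $c_0,c_1,r_0,r_1$, called *sorts*, for even and odd columns and rows. A world with no sort is *blank*.

A *label* consists of a column parity $p$, a row parity $q$, and four tiles $t_{ij}$ with $i,j\in\{0,1\}$. The tiles must form a compatible block when column $p$ is placed left of column $1-p$ and row $q$ below row $1-q$. Treat labels as atoms. Let $\mathrm{col}_p$ and $\mathrm{row}_q$ be the disjunctions of the labels with the respective parity.

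For a nonempty set $\Lambda$ of labels and a set $J$ of sorts, put
$$\Box\chi:=[ab]^0\Bigl(B_a\widehat B_b\,\mathrm{blank}\wedge\bigwedge_{\lambda\in\Lambda}\widehat B_a\lambda\to\chi\Bigr),\qquad E(\xi;J):=\widehat B_a\Bigl(\xi\wedge\bigwedge_{s\in J}\widehat B_bs\Bigr).$$
Let $\theta$ be the disjunction, over all $\Lambda$, of the conjunction of the following.

- **(P0)** Every $a$-successor has exactly one label, and the set of these labels is $\Lambda$. Its $b$-cell contains a blank world and a world of each sort, and no world with two sorts.
- **(P1)** $\Box\bigl(E(\mathrm{col}_p;c_{1-p})\to E(\mathrm{col}_{1-p};c_{1-p})\bigr)$ for both $p$, and likewise for rows.
- **(P2)** $\Box\bigl(E(\mathrm{col}_p;c_0,c_1)\wedge E(\mathrm{row}_q;r_0,r_1)\to E(\mathrm{col}_p\wedge\mathrm{row}_q;c_0,c_1,r_0,r_1)\bigr)$ for all $p,q$.
- **(P3)** $\Box\neg\bigl(E(\lambda;c_i,r_j)\wedge\Box(E(\lambda;c_i,r_j)\to E(\lambda';c_i,r_j))\bigr)$ whenever $\lambda,\lambda'\in\Lambda$ differ in $t_{ij}$.

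Take a model of $\theta$. Say that an $a$-successor *holds* the valuations occurring in its $b$-cell. Given valuations of distinct sorts, some update keeps all $a$-successors and, in their $b$-cells, just the blank worlds and the worlds with these valuations. This update is consistent and satisfies the antecedent in $\Box$. If $J$ is the set of their sorts, then $E(\xi;J)$ afterwards says that some $\xi$-successor holds all the given valuations.

Consequently, (P0) and (P1) give valuations $x_0,x_1,\dots$ such that $x_k$ has sort $c_{k\bmod2}$ and some successor of column parity $k\bmod2$ holds $x_k$ and $x_{k+1}$. There are similar valuations $y_l$ for rows. By (P2), for all $k,l$, some successor with the parities of $k,l$ holds $x_k,x_{k+1},y_l,y_{l+1}$.

Two successors that both hold $x_k$ and $y_l$ assign the same tile to this corner. Otherwise, let $\lambda,\lambda'$ be their labels. In the $b$-cells keep only $x_k$, $y_l$, and the blank worlds. Among the $a$-successors keep one valuation for each label, including those of the two given successors. A further update satisfying the antecedent in $\Box$ must keep all remaining $a$-successors. If it satisfies $E(\lambda;c_i,r_j)$, it keeps $x_k$ and $y_l$, and so satisfies $E(\lambda';c_i,r_j)$. This contradicts (P3). Hence the blocks agree on their overlaps and tile $\mathbb N^2$.

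Conversely, take a tiling of $\mathbb Z_N^2$ with $N$ even. Choose distinct valuations $x_k,y_l$ of the appropriate sorts for $k,l\in\mathbb Z_N$. For each $(k,l)$, create an $a$-successor whose only true atom is the label of the block at $(k,l)$. Let its $b$-cell consist of $x_k,x_{k+1},y_l,y_{l+1}$ and a blank world. Let $\Lambda$ be the set of labels used. Then (P0) holds.

Every update satisfying the antecedent in $\Box$ keeps all $a$-successors and treats equal valuations equally. This gives (P1) and (P2). For (P3), suppose that $E(\lambda;c_i,r_j)$ is witnessed by $x_k,y_l$. Keep only these two valuations and the blank worlds in the $b$-cells. This preserves $E(\lambda;c_i,r_j)$ and falsifies $E(\lambda';c_i,r_j)$, since all blocks assign the same tile to $(k,l)$. ∎

## 5 Conclusions

We studied quantification over consistent updates on prescribed action frames, over finite KD45 models. We showed that (i) privatized frames with doxastic preconditions give a decidable logic, strictly more expressive than the doxastic language; (ii) on these frames, synthesis for a fixed goal is polynomial, and the existence of finitely many model-independent solutions is decidable for quantifier-free goals; (iii) no further action frame can be added without losing decidability; and (iv) decidability is also lost if preconditions must be propositional.

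*Future work.* The size bound behind Theorem 14 is not elementary, and we have not determined the exact complexity. Our decidability proof covers neither infinite models nor a single nestable quantifier ranging over all privatized frames at once. Theorem 21 uses chain frames alongside $F$, so the logic of one non-privatized frame on its own remains to be classified.
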